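\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\dsep}{d^{\mathrm{sep}}}
\newcommand{\dmer}{d^{\mathrm{mer}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Cost--Delay--Reliability Trade-off for Media Streaming from Many Servers with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver plays a media file while collecting packets from $n$ free servers, and may buy more packets over a costly link of limited capacity. We determine the smallest initial buffer for which the expected cost is at most $e^{-nC}$ and the interruption probability is at most $e^{-nE}$, where $0<C<E$ and $n\to\infty$. Time is slotted and the servers are independent and identically distributed. Each may have arbitrary memory, subject to finite exponential moments per slot and, for an infinite file, a weak drift condition. The answer is $n\,d(C,E)+o(n)$, where $d$ is given by a formula involving one server and no optimization over policies. We obtain it both for a receiver that observes the servers separately and, for bounded integer packet counts, for one that observes only the merged stream. In the first case, when the infimum in the formula is attained, we also find the $\log n$ term, which determines the buffer to within a bounded number of packets.

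For stationary servers and bounded costly capacity, a buffer threshold policy asymptotically needs at most twice the buffer of a receiver that knows the entire future, plus one slot of costly capacity. The factor two is sharp, and merging the streams can by itself lose all of it.
\end{abstract}

\section{Introduction}

A streaming client with unreliable free connections has two ways to avoid a stall. It can wait longer before playback, or it can pay for a backup link. ParandehGheibi, Ozdaglar and M\'edard \cite{source}, following \cite{cdc}, asked for the resulting trade-off among cost, initial buffering and interruption probability. They use network coding to merge the free servers into a single Poisson stream. They then analyze a policy that pays whenever the buffer is below a threshold, and verify its optimality in a Brownian approximation. In their simulations, a backup that delivers about one packet on average halves the initial buffer. They leave channels with memory for future work.

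Memory changes the problem. Wireless links fade, and peers stay away for heavy-tailed periods. The buffer level then no longer summarizes the past, and a dynamic program must track the history of every server. It is also unclear whether merging is harmless. Coding makes the packets of different servers interchangeable, but the origin of a packet may still say something about future arrivals.

We characterize the trade-off when the number $n$ of servers is large, with no Markov or mixing assumption. The servers are independent and identically distributed, time is slotted, and the moment and drift conditions are those of Assumption~\ref{as}. Suppose that the receiver observes the servers separately, and must have cost at most $e^{-nC}$ and interruption probability at most $e^{-nE}$, with $0<C<E$. Theorem~\ref{main} shows that the least initial buffer per server converges to
\begin{equation}\label{intro}
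\max_{s\le t}\ \inf_{0<\theta_0\le\theta_1}\left\{\frac{C}{\theta_0}+\frac{E-C}{\theta_1}+\frac1{\theta_0}\log\E\Big[\big(\E[e^{\theta_1Z_{s,t}}\mid\cF_s]\big)^{\theta_0/\theta_1}\Big]\right\}.
\end{equation}
Here $Z_{s,t}$ is one server's share of the deficit at time $t$ when the costly link is used only after slot $s$, and $\cF_s$ is what is known about that server at the start of slot $s$. This knowledge may be delayed or noisy, or may include forecasts. The same theorem gives the limit for a receiver that sees only the merged stream, when packet counts are bounded integers. Theorem~\ref{second} sharpens \eqref{intro} to an error of $O(1)$ packets in the total buffer, provided that the infimum is attained at the maximizing pairs.

The formula lets us examine merging and threshold control. For bounded integer counts, Theorem~\ref{criterion} gives a condition under which merging loses nothing, and conditions under which merging or buffer-only control loses a number of packets linear in $n$. Theorem~\ref{two} limits these losses for stationary servers with bounded costly capacity. Apart from one slot of that capacity, the threshold policy of \cite{source} is asymptotically within a factor two of a clairvoyant receiver. There are also stationary servers for which every policy based on the merged stream needs almost twice the buffer of a causal policy that tells the servers apart.

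\subsection{Related Work}

The trade-off between buffering and interruptions without a costly link was studied for Poisson arrivals in \cite{jsac}, and starvation probabilities for Markovian models were computed in \cite{xu}. Combes, Sidi and Elayoubi \cite{combes} compare static and oracle schedules on several links with independent or Markovian delays. Their links have no prices. The works closest to ours are \cite{source,cdc}. Experimental support for buffer-based control appears in \cite{huang}.

With no costly link, \eqref{intro} reduces to the many-sources formula of Botvich and Duffield \cite{bd} and Courcoubetis and Weber \cite{cw}. Likhanov and Mazumdar \cite{lm} found its prefactor, and our drift condition is modeled on theirs. Duffield and Whitt \cite{dw} study recovery from rare congestion in a large system. We are not aware of an earlier many-sources formula for the optimum over feedback policies under both a cost and a reliability constraint.

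Several ingredients come from elsewhere. Charging a shortage to earlier unused capacity, as in Lemma~\ref{path}, is related to the forced-backlog accounting of Levi, Roundy, Shmoys and Truong \cite{levi}. Our general formula is an inf-convolution \cite{bek} of two entropic values at risk \cite{aj}. The last term of \eqref{intro} has the form of Gallager's function \cite{gallager}, and the two-dimensional tilting used for Theorem~\ref{second} parallels the refinement of the random coding bound by Altu\u{g} and Wagner \cite{aw}.

Section~\ref{model} sets up the model. Section~\ref{tradeoff} gives the trade-off, and Section~\ref{policies} applies it to merged and threshold policies. Section~\ref{concl} lists open questions. The longer proofs are in the appendices.

\section{System Model and QoE Metrics}\label{model}

The file lasts $F\le\infty$ slots, and playback consumes $nr$ packets per slot, with $r>0$. All time indices are integers not exceeding $F$. One server is described by a probability space $(\Omega,\mathcal A,P)$ carrying real random variables $a_k$ and $b_k\ge0$, for $k\ge1$. In slot $k$ the server delivers $a_k$ free packets and contributes $b_k$ to the capacity of the costly link. A constant $b_k=b$ describes a reliable backup of capacity $nb$. The system consists of $n$ independent copies of this space. For a random variable $X$ on $\Omega$, we write $S(X)=X^1+\dots+X^n$ for the sum of its copies. As in \cite{source}, we assume that coding makes every delivered packet useful.

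At the start of slot $k$ the receiver requests $v_k\in\{0,1,2,\dots\}$ costly packets. With initial buffer $D\ge0$, the buffer after slot $t$ is
\begin{equation}
Q_t=D-S(Y_t)+\sum_{k=1}^t\min\{v_k,S(b_k)\},\qquad Y_t=\sum_{k=1}^t(r-a_k).
\end{equation}
The cost and the interruption probability are
\[
J=\E\sum_k v_k,\qquad p=\pr(Q_t<0\text{ for some }t).
\]
A receiver that sees its buffer can stop requesting at an interruption, so for such a receiver it makes no difference whether charges end at that time.

Let $\cM$ be the space of random variables $X$ on $\Omega$ with $\E e^{\theta|X|}<\infty$ for every $\theta$. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $a_k$ and $b_k$ belongs to $\cM$. If $F=\infty$, there is $\eta>0$ such that $\inf_{\theta>0}\E e^{\theta Y_t}\le t^{-\eta}$ for all large $t$.
\end{assumption}

The second condition allows long memory. Suppose that $a_k\ge0$ and that $P(Y_t>-\delta t)\le t^{-\delta}$ for some $\delta>0$ and all large $t$. Taking $\theta=\delta\log t/(2rt)$ gives $\E e^{\theta Y_t}\le t^{-\delta^2/(2r)}+t^{-\delta/2}$. By Chebyshev's inequality, this covers stationary nonnegative arrivals with $\E a_1>r$ and $\operatorname{Var}Y_t=O(t^{\gamma})$ for some $\gamma<2$.

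\begin{definition}[Control policies]
A policy may use a random seed independent of the servers. We consider two kinds of observation.
\begin{enumerate}
\item \emph{Separate observation.} Fix any $\sigma$-fields $\cF_1\subset\cF_2\subset\dots\subset\mathcal A$. The request $v_k$ is measurable with respect to $\cF_k^{\otimes n}$ and the seed. Let $\cL_k$ be the space of $\cF_k$-measurable elements of $\cM$. We call the observation \emph{causal} if $\cF_k=\sigma(a_j,b_j:j<k)$, and \emph{clairvoyant} if $\cF_k=\mathcal A$.
\item \emph{Merged observation.} Here each $a_k$ and $b_k$ is assumed bounded and integer valued. The request $v_k$ is a function of $(S(a_j),S(b_j))_{j<k}$ and the seed. Let $\cL_k$ be the linear span of $1$ and $(a_j,b_j)_{j<k}$.
\end{enumerate}
We take $\cF_0$ to be trivial and let $\cL_0$ consist of the constants.
\end{definition}

In both cases, the receiver can evaluate $S(f)$ at the start of slot $k$ for every $f\in\cL_k$.

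\begin{definition}
Let $0<C<E$. A policy is \emph{feasible} if $J\le e^{-nC}$ and $p\le e^{-nE}$. The infimum of the buffers $D$ that admit a feasible policy is denoted by $D_n(C,E)$.
\end{definition}

\section{Characterization of the Optimal Trade-off}\label{tradeoff}

For $0\le s\le t$, define
\[
Z_{s,t}=Y_t-\sum_{k=s+1}^t b_k .
\]
The following pathwise bounds reduce the control problem to a family of problems with one decision each.

\begin{lemma}\label{path}
Put $v_0=0$. For every sequence of requests and every $t$,
\[
\min_{0\le s\le t}\{D+v_s-S(Z_{s,t})\}\ \le\ Q_t\ \le\ \min_{0\le s\le t}\{D+v_0+\dots+v_s-S(Z_{s,t})\}.
\]
\end{lemma}
\begin{proof}
For the upper bound, bound the costly delivery in slot $k$ by $v_k$ if $k\le s$, and by $S(b_k)$ if $k>s$. For the lower bound, let $s\le t$ be the last slot with $v_s\le S(b_s)$, or $0$ if there is none. Slot $s$ delivers $v_s$ costly packets, and each later slot delivers its full capacity.
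\end{proof}

\subsection{The Trade-off Function}

For a law $\nu$ on $\Omega$, let $H(\nu)$ be its relative entropy with respect to $P$. For $X\in\cM$ and $c>0$, put
\begin{equation}\label{rho}
\rho_c(X)=\inf_{\theta>0}\frac{c+\log\E e^{\theta X}}{\theta}=\sup\{\E_\nu X:H(\nu)\le c\}.
\end{equation}
The second equality is the dual representation of the entropic value at risk \cite{aj}. It shows that $\rho_c$ is monotone, convex and positively homogeneous. Define also
\[
I_s(\nu)=\sup_{g\in\cL_s}\{\E_\nu g-\log\E e^g\}
\]
for $H(\nu)<\infty$. By the Donsker--Varadhan formula, $I_s(\nu)\le H(\nu)$. Under separate observation, the same formula shows that $I_s(\nu)$ is the relative entropy between the restrictions of $\nu$ and $P$ to $\cF_s$.

\begin{theorem}\label{main}
Under Assumption~\ref{as}, for either kind of observation and all $0<C<E$,
\[
\lim_{n\to\infty}\frac{D_n(C,E)}n=d(C,E):=\max_{0\le s\le t}d_{s,t}(C,E),
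\]
where
\begin{align}
d_{s,t}(C,E)&=\inf_{f\in\cL_s}\{\rho_C(f)+\rho_E(Z_{s,t}-f)\}\label{dual}\\
&=\sup\{\E_\nu Z_{s,t}:\ H(\nu)\le E,\ I_s(\nu)\le C\}.\label{primal}
\end{align}
Under separate observation we also have
\begin{equation}\label{gal}
d_{s,t}(C,E)=\inf_{0<\theta_0\le\theta_1<\infty}G(\theta_0,\theta_1),\qquad
G=\frac C{\theta_0}+\frac{E-C}{\theta_1}+\frac1{\theta_0}\log\E e^{\theta_0\phi},
\end{equation}
with
\begin{equation}\label{phi}
\phi=\phi_{s,t,\theta_1}=\frac1{\theta_1}\log\E[e^{\theta_1Z_{s,t}}\mid\cF_s].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Formula \eqref{dual} describes the policy. The receiver treats $S(f)$ as a forecast of the deficit, and buys the amount by which it exceeds roughly $n\rho_C(f)$. The buffer therefore covers the forecast up to exponent $C$ and the forecast error up to exponent $E$. Formula \eqref{primal} describes the obstruction. If the servers behave like samples from $\nu$, then what is visible by slot $s$ is too common to pay for, while the whole episode is too likely to be ignored.

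\subsection{The Logarithmic Term}

If the infimum in \eqref{gal} is attained, choose a minimizer and put
\[
\beta_{s,t}=\begin{cases}\dfrac1{2\theta_0}+\dfrac1{2\theta_1},&\theta_0<\theta_1,\\[2mm] \dfrac1{2\theta_1},&\theta_0=\theta_1.\end{cases}
\]

\begin{theorem}\label{second}
Consider separate observation under Assumption~\ref{as}. Suppose that the infimum in \eqref{gal} is attained for every pair $(s,t)$ with $d_{s,t}(C,E)=d(C,E)$. Let $\beta$ be the least $\beta_{s,t}$ among these pairs. Then
\[
D_n(C,E)=n\,d(C,E)-\beta\log n+O(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The infimum is attained whenever more reliability needs more buffer, in the sense that $d_{s,t}(C,E')>d_{s,t}(C,E)$ for some $E'>E$. Indeed, Jensen's inequality gives $G\ge C/\theta_0+\E Z_{s,t}$, so $\theta_0$ stays away from zero along a minimizing sequence. If there is no minimizer, then $\theta_1\to\infty$ along that sequence. Replacing $E$ by $E'$ changes $G$ by $(E'-E)/\theta_1$, and so leaves the infimum unchanged.

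\subsection{Memoryless and Gaussian Servers}

\begin{corollary}\label{iid}
Let $F=\infty$ and let the observation be separate and causal. Suppose that the pairs $(a_k,b_k)$ are i.i.d., that $x_k=r-a_k$ has negative mean, and that $\E e^{\alpha_0x_1}=\E e^{\alpha_1(x_1-b_1)}=1$ for some $\alpha_0,\alpha_1>0$. Then, uniformly in $0<C<E$,
\begin{equation}\label{lin}
d(C,E)=\frac C{\alpha_0}+\frac{E-C}{\alpha_1}+O(1).
\end{equation}
\end{corollary}
\begin{proof}
Since $b_1\ge0$, we have $\alpha_0\le\alpha_1$. Take $\theta_j=\alpha_j$ in \eqref{gal}. Then $\phi=0$ for $s=0$, and $\phi=Y_{s-1}+\alpha_1^{-1}\log\E e^{\alpha_1x_1}$ for $s\ge1$. This gives the upper bound.

For the lower bound, let $\nu$ tilt the slots $k<s$ by $e^{\alpha_0x_k}$ and the slots $s<k\le t$ by $e^{\alpha_1(x_k-b_k)}$. Let $m_0,m_1>0$ be the respective tilted means of $x_k$ and $x_k-b_k$. The entropies per slot are $\alpha_0m_0$ and $\alpha_1m_1$. Choose $s-1=\lfloor C/(\alpha_0m_0)\rfloor$ and $t-s=\lfloor(E-C)/(\alpha_1m_1)\rfloor$. Then $\nu$ is admissible in \eqref{primal}, and $\E_\nu Z_{s,t}=(s-1)m_0+\E x_1+(t-s)m_1$.
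\end{proof}

For Poisson servers, $\alpha_0$ and $\alpha_1$ are the interruption exponents of \cite{source}. Eliminating the threshold from Theorems 5 and 6 there gives the right side of \eqref{lin}, in agreement with the corollary.

\begin{corollary}
Consider separate observation with constant $b_k$. Suppose that the $a_k$ and the variables generating the $\cF_k$ are jointly Gaussian. Put $m^2=\operatorname{Var}\E[Y_t\mid\cF_s]$ and $\sigma^2=\operatorname{Var}Y_t-m^2$. Then
\[
d_{s,t}(C,E)=\E Z_{s,t}+\begin{cases}m\sqrt{2C}+\sigma\sqrt{2(E-C)},&C\sigma^2\le(E-C)m^2,\\ \sqrt{2E(m^2+\sigma^2)},&\text{otherwise.}\end{cases}
\]
The infimum in \eqref{gal} is attained if $\sigma>0$.
\end{corollary}
\begin{proof}
Here $G=\E Z_{s,t}+C/\theta_0+\theta_0m^2/2+(E-C)/\theta_1+\theta_1\sigma^2/2$. Minimize this convex function over $\theta_0\le\theta_1$.
\end{proof}

This extends the fluid model of \cite{source}, in slotted form, to fractional Brownian motion and to Gaussian forecasts of any accuracy.

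\section{Analysis of Merged and Threshold Policies}\label{policies}

We write $\dsep$ and $\dmer$ for the function $d$ under separate and merged observation. A \emph{buffer-only} policy is a deterministic rule $v_k=g_k(Q_{k-1})$, where $g_k$ may depend on $n$ and $D$.

\subsection{When the Buffer or the Merged Stream Is Enough}

\begin{theorem}\label{criterion}
Under Assumption~\ref{as}, suppose that each $a_j$ and $b_j$ is bounded, integer valued and $\cF_{j+1}$-measurable.

(a) If every $\phi_{s,t,\theta}$ is an affine function of $(a_j,b_j)_{j<s}$, then $\dmer=\dsep$.

\noindent For (b) and (c), fix $C<E$ and a pair $(s,t)$ attaining $\dsep(C,E)$. Suppose that \eqref{gal} has a minimizer with $\theta_0<\theta_1$, and let $\phi=\phi_{s,t,\theta_1}$.

(b) If $\phi$ is not almost surely an affine function of $(a_j,b_j)_{j<s}$, then $\dmer(C,E)>\dsep(C,E)$.

(c) If there is no $k<s$ for which $\phi$ is almost surely an affine function of $Y_k$, then for some $\delta>0$ and all large $n$, every feasible buffer-only policy has $D\ge n(\dsep(C,E)+\delta)$.
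\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

For example, let $a_k$ be a two-state on--off Markov chain, with constant $b_k$ and causal observation. For $s\ge2$, the statistic $\phi$ is $Y_{s-1}$ plus a function of $a_{s-1}$. A function of a two-valued variable is affine, so $\dmer=\dsep$. Now suppose that the chain is positively correlated and has positive transition probabilities. By monotone coupling, this function of $a_{s-1}$ is strictly decreasing. Part (c) then applies to every maximizing pair with $s\ge3$ and $\theta_0<\theta_1$.

\subsection{A Sharp Factor of Two}

The buffers needed by never paying, at exponent $C$, and by always paying, at exponent $E$, are
\[
d_0=\max_{t\ge0}\rho_C(Y_t),\qquad d_1=\max_{t\ge0}\rho_E(Z_{0,t}).
\]
If $b_k\le\bar b$ for an integer $\bar b$, the \emph{threshold policy} with threshold $T$ requests $v_k=n\bar b$ when $Q_{k-1}<T$, and nothing otherwise. It is the slotted form of the risky policy of \cite{source}.

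\begin{theorem}\label{two}
Under Assumption~\ref{as}, let $(a_k,b_k)$ be stationary with $b_k\le\bar b$, and let $0<C<E$.

(a) For every $\delta>0$ and all large $n$, a threshold policy is feasible with $D=n(d_0+d_1+\bar b+2\delta)$. For every kind of observation, including clairvoyant observation, $d(C,E)\ge\max\{d_0,d_1\}$. Thus a threshold policy needs at most $n(2d(C,E)+\bar b)+o(n)$ packets.

(b) For every $\delta>0$ there are a stationary server with $a_k\in\{0,\dots,5\}$, $b_k=1$ and $F=\infty$, satisfying Assumption~\ref{as}, and exponents $C<E$, such that
\[
\dmer(C,E)\ge(2-\delta)\,\dsep(C,E)+1/\delta,
\]
where the separate observation is causal.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

A threshold policy uses only the merged stream. Part (b) therefore shows that the factor two in (a) cannot be lowered, either by using a better merged policy or by making the competitor causal.

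\section{Conclusions and Future Work}\label{concl}

For many independent and identically distributed servers, the trade-off among cost, delay and reliability is determined by two times and the law of one server. For stationary servers, all possible information about the channel can save about half of the buffer used by a threshold policy, and no more.

These results are asymptotic in $n$, and they do not identify an exactly optimal policy for fixed $n$. We have not found the logarithmic term for merged observation, or for separate observation when the infimum in \eqref{gal} is not attained. It would also be useful to treat servers with an unknown law, and servers coupled by common interference. Lemma~\ref{path} remains valid in both settings.

\appendices
\section{Analysis of the First-Order Trade-off}\label{appA}

We first record a lower bound on point probabilities. For a bounded random vector $W$ on $\Omega$, put
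\[
I^W(\nu)=\sup_\gamma\{\langle\gamma,\E_\nu W\rangle-\log\E e^{\langle\gamma,W\rangle}\}.
\]
If $W$ is integer valued and $\nu$ is equivalent to $P$, then $\E_\nu W$ lies in the relative interior of the convex hull of the support of $W$. The supremum is then attained at some $\gamma$. The tilted law $dP_\gamma\propto e^{\langle\gamma,W\rangle}dP$ gives $W$ the mean $\E_\nu W$, and $H(P_\gamma)=I^W(\nu)$.

\begin{lemma}\label{types}
Let $W$ be bounded and integer valued. Let $\nu$ be equivalent to $P$, with $I^W(\nu)<C$. There are sets $\mathcal X_n$ such that
\[
\nu^n(S(W)\in\mathcal X_n)\to1,\qquad e^{nC}\min_{x\in\mathcal X_n}P^n(S(W)=x)\to\infty .
\]
\end{lemma}
\begin{proof}
Let $N_y$ count the servers with $W=y$, where $y$ ranges over the finite support. Let $\mathcal X_n$ consist of the values $\sum_yN_yy$ arising from counts with $|N_y-n\nu(W=y)|\le n^{2/3}$ for all $y$. Chebyshev's inequality gives the first claim.

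The vector with entries $nP_\gamma(W=y)-n\nu(W=y)$ lies in the subspace $\{z:\sum_yz_y=0,\ \sum_yz_yy=0\}$. This subspace has a basis of integer vectors, so it contains an integer vector $z$ within $O(1)$ of that vector. For counts $N$ as above, $(N_y+z_y)/n\to P_\gamma(W=y)>0$ uniformly. Hence, for large $n$, $N+z$ is a vector of counts with the same value of $S(W)$. By Stirling's formula its probability under $P^n$ is $e^{-nH(P_\gamma)+o(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We write $Z=Z_{s,t}$ when the pair is fixed, and take \eqref{dual} as the definition of $d_{s,t}$.

\emph{Step 1: formula \eqref{primal}.} The densities of the laws with $H(\nu)\le E$ form a convex, closed and uniformly integrable subset $\mathcal K$ of $L^1(P)$. So $\mathcal K$ is weakly compact. For $X\in\cM$ and $\nu\in\mathcal K$, \eqref{rho} gives
\[
\E_\nu\big[|X|1_{\{|X|>M\}}\big]\le\theta^{-1}\big(E+\log\E e^{\theta|X|1_{\{|X|>M\}}}\big).
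\]
Letting $M\to\infty$ and then $\theta\to\infty$ shows that $\nu\mapsto\E_\nu X$ is a uniform limit of weakly continuous functions on $\mathcal K$.

Fan's minimax theorem \cite{fan} allows an infimum over a convex set to be exchanged with a supremum over a compact convex set, if the function is convex in the first variable and concave and upper semicontinuous in the second. Together with \eqref{rho}, it gives
\[
d_{s,t}=\sup_{\nu\in\mathcal K}\Big\{\E_\nu Z+\inf_{f\in\cL_s}\big(\rho_C(f)-\E_\nu f\big)\Big\}.
\]
By homogeneity, the inner infimum is $0$ or $-\infty$. It is $0$ exactly when $\E_\nu[\theta f]-\log\E e^{\theta f}\le C$ for all $f\in\cL_s$ and $\theta>0$, that is, when $I_s(\nu)\le C$.

\emph{Step 2: formula \eqref{gal}.} Jensen's inequality gives $\phi\ge\E[Z\mid\cF_s]$, and $\E e^{\theta\phi}\le\E e^{\theta Z}$ for $\theta\ge\theta_1$. Hence $\phi\in\cL_s$. By \eqref{rho}, $d_{s,t}$ is the infimum over $f\in\cL_s$ and $u,u'>0$ of
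\[
uC+u'E+u\log\E e^{f/u}+u'\log\E e^{(Z-f)/u'}.
\]
Put $\theta_1=1/u'$ and $\theta_0=1/(u+u')$. Then $uC+u'E=C/\theta_0+(E-C)/\theta_1$. Conditioning on $\cF_s$ replaces $Z$ by $\phi$ in the last term. H\"older's inequality gives
\[
u\log\E e^{f/u}+u'\log\E e^{(\phi-f)/u'}\ge\theta_0^{-1}\log\E e^{\theta_0\phi},
\]
with equality at
\begin{equation}\label{bestf}
f=(1-\theta_0/\theta_1)\phi .
\end{equation}
By continuity, allowing $\theta_0=\theta_1$ does not change the infimum.

\emph{Step 3: reduction to a finite horizon.} If $F<\infty$, let $t_1=F$. Otherwise choose $t_1$ so that $\eta\log t_1\ge E+1$ and the bound in Assumption~\ref{as} holds for $t\ge t_1$. For $t>t_1$ we have $d_{s,t}\le\rho_E(Y_t)<0=d_{0,0}$. So the maximum defining $d$ is attained with $t\le t_1$. Chernoff's bound gives
\begin{equation}\label{tail}
\sum_{t>t_1}\pr(S(Y_t)>0)\le\sum_{t>t_1}t^{-\eta n}=O(e^{-n(E+1)}).
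\end{equation}
This bounds the probability that $Q_t<0$ for some $t>t_1$, under any policy.

Suppose that for $0\le s\le t\le t_1$ we are given integer random variables $\ell_{s,t}\ge0$, known at the start of slot $s$, with $\ell_{0,t}=0$. Request $v_s=\sum_{t=s}^{t_1}\ell_{s,t}$ for $s\le t_1$, and nothing later. By Lemma~\ref{path},
\begin{equation}\label{assemble}
J=\sum_{s\le t\le t_1}\E\ell_{s,t},\qquad
p\le\sum_{s\le t\le t_1}\pr\big(S(Z_{s,t})>D+\ell_{s,t}\big)+O(e^{-n(E+1)}).
\end{equation}

\emph{Step 4: achievability.} For $X\in\cM$ and $c,\delta>0$, choose $\theta$ within $\delta/2$ of optimality in \eqref{rho}. Then
\begin{equation}\label{chernoff}
\pr\big(S(X)>n(\rho_c(X)+\delta)+j\big)\le e^{-nc-n\theta\delta/2-\theta j},\qquad j\ge0 .
\end{equation}
For each pair, choose $f\in\cL_s$ within $\delta$ of optimality in \eqref{dual}, and put
\begin{equation}\label{ell}
\ell_{s,t}=\big\lceil\big(S(f)-n(\rho_C(f)+\delta)\big)^+\big\rceil .
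\end{equation}
This vanishes for $s=0$. Summing \eqref{chernoff} over $j$ gives $\E\ell_{s,t}=o(e^{-nC})$. If $D\ge n(d_{s,t}+3\delta)$, then $S(Z)>D+\ell_{s,t}$ implies $S(Z-f)>n(\rho_E(Z-f)+\delta)$. The latter event has probability $o(e^{-nE})$. By \eqref{assemble}, $\limsup D_n/n\le d+3\delta$.

\emph{Step 5: converse.} Since $D_n\ge0=d_{0,0}$, it suffices to consider a pair with $t\ge1$. Let $B$ be the event that some request is made in slots $1,\dots,s$. Requests are integers, so by Lemma~\ref{path} every feasible policy satisfies
\begin{equation}\label{need}
\pr(B)\le e^{-nC},\qquad \pr(B^c,\ S(Z)>D)\le e^{-nE}.
\end{equation}
Let $\nu$ be admissible in \eqref{primal}. After mixing it with an arbitrarily small amount of $P$, we may assume by convexity that $H(\nu)<E$, that $I_s(\nu)<C$, and that $\nu$ is equivalent to $P$. Under $\nu^n$ the seed keeps its law and remains independent. We claim that, along any sequence of feasible policies,
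\begin{equation}\label{claim}
\nu^n(B)\to0\quad\Longrightarrow\quad\liminf D/n\ge\E_\nu Z .
\end{equation}
This is the change of measure in Stein's lemma. For $H(\nu)<E'<E$ and any event $A$,
\[
\nu^n(A)\le\nu^n\Big(S\big(\log\tfrac{d\nu}{dP}\big)>nE'\Big)+e^{nE'}\pr(A).
\]
Hence $\nu^n(B^c,\ S(Z)>D)\to0$. If also $\nu^n(B)\to0$, then $\nu^n(S(Z)>D)\to0$, and the law of large numbers proves \eqref{claim}. This argument used only $H(\nu)<E$.

It remains to show that $\nu^n(B)\to0$. Under separate observation, $B$ is determined by $\cF_s^{\otimes n}$ and the seed. Apply the same change of measure to the restrictions to $\cF_s$, whose relative entropy is $I_s(\nu)<C$.

Under merged observation, put $W=(a_j,b_j)_{j<s}$, so that $I^W(\nu)=I_s(\nu)<C$. The event $B$ is determined by $S(W)$ and the seed. Its conditional probability given $S(W)=x$ is therefore the same under both laws, and is at most $e^{-nC}/P^n(S(W)=x)$. Lemma~\ref{types} completes the proof.
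\end{proof}

\section{Analysis of the Logarithmic Term}\label{appB}

We use a standard smoothing estimate that needs no lattice or non-lattice assumption.

\begin{lemma}\label{local}
Let $T_n$ be a sum of $n$ i.i.d.\ centered vectors in $\mathbb R^m$ with finite nonsingular covariance. There are $c,L,M>0$ such that, for all large $n$,
\[
\sup_x\pr(T_n\in x+[0,1]^m)\le Mn^{-m/2},\qquad
\inf_{\|x\|_\infty\le\sqrt n}\pr(T_n\in x+[-L,L]^m)\ge cn^{-m/2}.
\]
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1)$ and $c'>0$ so that the characteristic function of a summand has modulus at most $e^{-c'|\xi|^2}$ on $[-2\delta,2\delta]^m$. The function $g(x)=\prod_j(\sin(\delta x_j)/(\delta x_j))^2$ has a continuous Fourier transform supported in that cube. Fourier inversion and dominated convergence give
\[
n^{m/2}\,\E g(T_n-x)-\mathcal N(x/\sqrt n)\textstyle\int g\ \to\ 0
\]
uniformly in $x$, where $\mathcal N$ is the limiting Gaussian density. Since $g\ge0$ and $g$ is bounded away from zero on $[0,1]^m$, the first bound follows. The suprema of $g$ over the cells of the unit grid are summable. By the first bound, the cells outside $[-L,L]^m$ thus contribute arbitrarily little to $n^{m/2}\E g(T_n-x)$ when $L$ is large. Since $g\le1$, the second bound follows.
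\end{proof}

We also use the Kolmogorov--Rogozin inequality \cite{rogozin}. For independent real $X_i$ and $0<\lambda\le l$, it states that, with an absolute constant $M_0$,
\begin{equation}\label{KR}
\sup_x\pr\Big(\sum_iX_i\in[x,x+l]\Big)\le\frac{M_0\,l}{\lambda}\Big(\sum_i\big(1-\sup_x\pr(X_i\in[x,x+\lambda])\big)\Big)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{second}]
The infimum for the pair $(0,0)$ is zero and is not attained. The hypothesis therefore implies $d>0$. Fix a maximizing pair and a minimizer $(\theta_0,\theta_1)$.

\emph{Step 1: the tilted law.} Put $\Lambda=\log\E e^{\theta_0\phi}$, and define a probability law $\nu_*$ by
\begin{equation}\label{star}
\log\frac{d\nu_*}{dP}=\theta_0\phi-\Lambda+\theta_1(Z-\phi).
\end{equation}
Write $\E_*$ for expectation under $\nu_*$ or $\nu_*^n$. Put $H_0=\theta_0\E_*\phi-\Lambda$ and $H_1=\theta_1\E_*(Z-\phi)$. Then $I_s(\nu_*)=H_0$ and $H(\nu_*)=H_0+H_1$. All exponential moments are finite, so we may differentiate under the expectation:
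\[
\frac{\partial G}{\partial\theta_0}=\frac{H_0-C}{\theta_0^2},\qquad
\frac{\partial G}{\partial\theta_1}=\frac{H_1-(E-C)}{\theta_1^2}.
\]
Minimality gives $H_0+H_1=E$ and $H_0\le C$, with $H_0=C$ if $\theta_0<\theta_1$. Substitution in $G$ gives $\E_*Z=d$. Put
\[
U=S(\phi)-n\E_*\phi,\qquad V=S(Z-\phi)-n\E_*(Z-\phi).
\]
Then $S(Z)=nd+U+V$, and
\begin{equation}\label{LR}
\frac{dP^n}{d\nu_*^n}=e^{-nE-\theta_0U-\theta_1V},\qquad
\frac{dP^n}{d\nu_*^n}\Big|_{\cF_s^{\otimes n}}=e^{-nH_0-\theta_0U}.
\end{equation}
The variable $Z$ is not constant, since $H(\nu_*)>0$. If $H_0=C$, then $\phi$ is not constant because $H_0>0$, and $Z$ is not almost surely $\cF_s$-measurable because $H_1>0$. In that case $(\phi,Z-\phi)$ has nonsingular covariance under $\nu_*$.

Below, $K$ is a large constant, and $n$ is large depending on $K$. The other constants do not depend on $K$.

\emph{Step 2: achievability.} Suppose that $\theta_0<\theta_1$. Put $y_j=K-(\log n)/(2\theta_j)$, $U'=U-y_0$ and $V'=V-y_1$. Take $\ell_{s,t}=\lceil(U')^+\rceil$. By \eqref{LR} and Lemma~\ref{local},
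\[
\E\ell_{s,t}\le e^{-nC}\sqrt n\,e^{-\theta_0K}\sum_{j\ge0}(j+1)e^{-\theta_0j}\frac M{\sqrt n}=O(e^{-\theta_0K})\,e^{-nC}.
\]
Let $D\ge nd+y_0+y_1$. Then $S(Z)>D+\ell_{s,t}$ implies $V'>\max\{0,-U'\}$. On this event,
\[
\theta_0U'+\theta_1V'\ge\kappa(|U'|+|V'|),\qquad \kappa=\min\{\theta_0,(\theta_1-\theta_0)/2\}.
\]
Summing over unit squares with Lemma~\ref{local} gives
\[
\pr(S(Z)>D+\ell_{s,t})\le e^{-nE}\,n\,e^{-(\theta_0+\theta_1)K}\,\E_*e^{-\kappa(|U'|+|V'|)}=O(e^{-\theta_0K})\,e^{-nE}.
\]

If $\theta_0=\theta_1=\theta$, take $\ell_{s,t}=0$. This case includes $s=0$, where $H_0=0<C$. For $D\ge nd-(\log n)/(2\theta)+K$, the one-dimensional bound for $U+V$ gives $\pr(S(Z)>D)=O(e^{-\theta K})e^{-nE}$ in the same way.

For the finitely many non-maximizing pairs with $t\le t_1$, use \eqref{ell} with $3\delta<d-d_{s,t}$. By \eqref{assemble}, the buffer $D=nd-\beta\log n+2K$ is feasible once $K$ is large.

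\emph{Step 3: converse when $\theta_0<\theta_1$.} Consider a feasible policy, and let $B$ be as in \eqref{need}. Now put $y_0=-K-(\log n)/(2\theta_0)$ and $y_1=-(\log n)/(2\theta_1)$. By Lemma~\ref{local}, the event
\[
\Gamma=\{|U-y_0|\le L,\ |V-y_1|\le L\}
\]
has $\nu_*^n(\Gamma)\ge c/n$. We show that $B$ covers at most half of this lower bound. By \eqref{need} and \eqref{LR},
\begin{equation}\label{Bsmall}
\nu_*^n(B,\ |U-y_0|\le L)\le e^{\theta_0(y_0+L)}=n^{-1/2}e^{\theta_0(L-K)}.
\end{equation}
Using a regular conditional law, let $\omega=1-\sup_x\nu_*(Z\in[x,x+\lambda]\mid\cF_s)$. Since $Z$ is not $\cF_s$-measurable, $\E_*\omega>0$ for some $\lambda\in(0,2L]$. By Hoeffding's inequality, $S(\omega)\ge n\E_*\omega/2$ outside an event of exponentially small $\nu_*^n$-probability.

Given $\cF_s^{\otimes n}$ and the seed, the $Z^i$ are independent, while $B$, $U$ and $S(\omega)$ are determined. Outside the exceptional event, \eqref{KR} bounds the conditional probability of $|V-y_1|\le L$ by $M'/\sqrt n$. Together with \eqref{Bsmall}, this gives
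\[
\nu_*^n(B\cap\Gamma)\le M'e^{\theta_0(L-K)}/n+o(1/n)\le c/(2n)
\]
for large $K$. By \eqref{LR}, after increasing $K$ if necessary,
\[
\pr(B^c\cap\Gamma)\ge\frac c2\,e^{\theta_0K-(\theta_0+\theta_1)L}\,e^{-nE}>e^{-nE}.
\]
On $\Gamma$ we have $S(Z)\ge nd+y_0+y_1-2L$. So \eqref{need} forces $D\ge nd-\beta_{s,t}\log n-K-2L$.

\emph{Step 4: converse when $\theta_0=\theta_1=\theta$.} Put $y=-K-(\log n)/(2\theta)$ and
\[
\Gamma=\{|U+V-y|\le L,\ U\le u_n\},\qquad
u_n=\begin{cases}n(C-H_0)/(2\theta),&H_0<C,\\ -\sqrt n/4,&H_0=C.\end{cases}
\]
For suitable $c$ and $L$ we have $\nu_*^n(\Gamma)\ge c/\sqrt n$. If $H_0<C$, this follows from Lemma~\ref{local} for $U+V$, since $\nu_*^n(U>u_n)=O(1/n)$ by Chebyshev's inequality. If $H_0=C$, apply Lemma~\ref{local} to $(U,U+V)$, and sum over $\Theta(\sqrt n)$ disjoint squares with centers $(x,y)$, where $-\sqrt n/2\le x\le-\sqrt n/3$.

In both cases, \eqref{need} and \eqref{LR} give $\nu_*^n(B\cap\Gamma)\le e^{n(H_0-C)+\theta u_n}=o(n^{-1/2})$. Hence $\pr(B^c\cap\Gamma)\ge(c/2)e^{\theta(K-L)}e^{-nE}>e^{-nE}$ for large $K$. As before, $D\ge nd-\beta_{s,t}\log n-K-L$.

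Applying Step 3 or Step 4 to a pair with $\beta_{s,t}=\beta$ completes the proof.
\end{proof}

\section{Analysis of the Loss from Restricted Observation}\label{appC}

\begin{proof}[Proof of Theorem~\ref{criterion}]
The merged space $\cL_s$ is contained in the separate one, so $\dmer\ge\dsep$. Under the hypothesis of (a), it contains all the optimizers \eqref{bestf}. This proves (a).

For (b) and (c), let $\nu_*$ be the law \eqref{star}, with density $q$. Step 1 of Appendix~\ref{appB} uses only the existence of a minimizer for the given pair. It shows that $H(\nu_*)=E$, that $H_0=C$, and that $\E_*Z=\dsep$.

Let $W$ be bounded, integer valued and $\cF_s$-measurable. Let $P_\gamma$ be the tilt giving $W$ the mean $\E_*W$. Then
\[
C-I^W(\nu_*)=\E_*\Big[\theta_0\phi-\Lambda-\langle\gamma,W\rangle+\log\E e^{\langle\gamma,W\rangle}\Big]
\]
is the relative entropy between the restrictions of $\nu_*$ and $P_\gamma$ to $\cF_s$. Therefore
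\begin{equation}\label{slack}
I^W(\nu_*)<C\quad\text{unless $\phi$ is almost surely affine in $W$.}
\end{equation}

The covariance of $(\phi,Z-\phi)$ is nonsingular and $\theta_0\ne\theta_1$. So $1$, $Z$ and $\log q$ are linearly independent, and there is a bounded $g$ with
\[
\E_*g=0,\qquad \E_*[gZ]>0,\qquad \E_*[g\log q]<0 .
\]
For small $|\kappa|$, the law $d\nu_\kappa=(1+\kappa g)\,d\nu_*$ is equivalent to $P$, and $H(\nu_\kappa)=E+\kappa\E_*[g\log q]+O(\kappa^2)$. For small $\kappa>0$ we thus have $H(\nu_\kappa)<E$ and $\E_{\nu_\kappa}Z>\dsep$. The function $\kappa\mapsto I^W(\nu_\kappa)$ is finite and convex near $0$, and hence continuous there. So the strict inequality in \eqref{slack} persists.

For (b), take $W=(a_j,b_j)_{j<s}$ and use $\nu_\kappa$ in \eqref{primal}.

For (c), put $W_k=a_1+\dots+a_k$, and choose $\kappa>0$ so that $I^{W_k}(\nu_\kappa)<C$ for all $0\le k<s$. Let $\mathcal X_n^k$ be the sets given by Lemma~\ref{types}. Consider a feasible buffer-only policy, with $n$ large, and let $x\in\mathcal X_n^k$. The event $S(W_k)=x$ has probability greater than $e^{-nC}$. So with positive probability it occurs and no request is ever made. It follows that $g_{k+1}(D+x-nrk)=0$. By induction on $k$, no request is made in slots $1,\dots,s$ whenever $S(W_k)\in\mathcal X_n^k$ for all $k<s$. Thus $\nu_\kappa^n(B)\to0$, and \eqref{claim} proves (c).
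\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
(a) We have $d_{0,t}=\rho_E(Z_{0,t})$. Every $\nu$ with $H(\nu)\le C$ is admissible in \eqref{primal}, so $d_{t,t}\ge\rho_C(Y_t)$. Hence $d\ge\max\{d_0,d_1\}$.

Take $T=n(d_1+\bar b+\delta)$ and $D=T+n(d_0+\delta)$. A request in slot $t+1$ requires $S(Y_t)>n(d_0+\delta)$. By \eqref{tail} and \eqref{chernoff},
\[
J\le n\bar b\sum_t\pr\big(S(Y_t)>n(d_0+\delta)\big)=o(e^{-nC}).
\]
Suppose that $Q_t<0$ for some $t\le t_1$. Let $s\le t$ be the last slot with $Q_{s-1}\ge T$, which exists because $D\ge T$. The full capacity is delivered in slots $s+1,\dots,t$. Therefore
\[
S\Big(\sum_{k=s}^t(r-a_k-b_k)\Big)>T-n\bar b=n(d_1+\delta).
\]
For fixed $s$ and $t$, the inner sum has the law of $Z_{0,t-s+1}$, by stationarity. Each of these finitely many events has probability $o(e^{-nE})$, by \eqref{chernoff}. Together with \eqref{tail}, this proves feasibility.

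(b) We construct a server whose arrivals announce its future without changing their mean. Fix $r\in(2,5/2)$ and an integer $w\ge1$. Let $\zeta_0,\xi_1,\xi_2,\dots$ be independent fair bits, and put
\[
\zeta_k=\zeta_{k-1}\oplus\xi_{k+w},\qquad a_k=3\xi_k+1+\zeta_k-\zeta_{k-1},\qquad b_k=1 .
\]
The sequence is stationary, since $(\zeta_1,\xi_2,\xi_3,\dots)$ has the law of $(\zeta_0,\xi_1,\xi_2,\dots)$. The count $a_k$ reveals $\xi_k=\lfloor a_k/3\rfloor$. It also reveals $\xi_{k+w}$, which is $0$ exactly when $a_k\equiv1\pmod 3$.

Put $x_k=r-1-3\xi_k$ and $X_t=x_1+\dots+x_t$. Then $Y_t=X_t-\zeta_t+\zeta_0\le X_t+1$ and $\E x_1<0$, so Assumption~\ref{as} holds. Let $\alpha_0<\alpha_1$ be the positive solutions of $\E e^{\alpha_0x_1}=1$ and $\E e^{\alpha_1(x_1-1)}=1$. As $r\uparrow5/2$, we have $\alpha_0\to0$, while $\alpha_1$ has a positive limit. Set $C=\alpha_0w$ and $E=\alpha_1w$.

For merged observation, choose $s$, $t$ and the tilt $\nu$ of the $\xi_k$ as in the proof of Corollary~\ref{iid}. Keep $\zeta_0$ fair and independent. Every $\zeta_k$ is then still fair, so $\E_\nu a_k=3\E_\nu\xi_k+1$. Let $\nu'$ apply only the tilts of $\xi_1,\dots,\xi_{s-1}$. The means of $a_1,\dots,a_{s-1}$ agree under $\nu$ and $\nu'$. Hence $I_s(\nu)=I_s(\nu')\le H(\nu')\le C$. Also $H(\nu)\le E$, so \eqref{primal} gives
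\begin{equation}\label{merlow}
\dmer\ge\frac C{\alpha_0}+\frac{E-C}{\alpha_1}-O(1)=\Big(2-\frac{\alpha_0}{\alpha_1}\Big)w-O(1),
\end{equation}
where the constant depends only on $r$.

For separate causal observation, use \eqref{dual}. Taking $\theta=\alpha_0$ and $\theta=\alpha_1$ in \eqref{rho} shows that, for all $j$ and $t$,
\[
\rho_C(X_j)\le w,\qquad \rho_E\Big(\sum_{k=j}^t(x_k-1)\Big)\le w .
\]
There are three cases.
\begin{itemize}
\item If $s=0$, then $f=0$ gives $d_{s,t}\le w+1$.
\item If $1\le s\le w$, take $f=X_{s-1}$. Hoeffding's lemma gives $\log\E e^{\theta f}\le9\theta^2w/8$ for $\theta>0$, so $\rho_C(f)\le3w\sqrt{\alpha_0}$. Also $Z_{s,t}-f\le2+\sum_{k=s}^t(x_k-1)$. Hence $d_{s,t}\le(1+3\sqrt{\alpha_0})w+2$.
\item If $s>w$, then $\xi_1,\dots,\xi_{s+w-1}$ are $\cF_s$-measurable. Take $f=X_{\min\{t,s+w-1\}}$. If $t<s+w$, then $Z_{s,t}-f\le1$. Otherwise $Z_{s,t}-f\le2-w+\sum_{k=s+w}^t(x_k-1)$. Hence $d_{s,t}\le w+2$.
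\end{itemize}
Thus $\dsep\le(1+3\sqrt{\alpha_0})w+2$. Compare this with \eqref{merlow}, taking first $r$ close to $5/2$ and then $w$ large.
\end{proof}

\end{document}
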